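# On the convergence of the Ho–Hsing series for the empirical process of long-memory moving averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_n=\sum_{j\ge1}a_j\varepsilon_{n-j}$ have marginal distribution $F$, where the $\varepsilon_i$ are iid with mean 0 and variance 1 and the $a_j$ are regularly varying with index $-\beta$, $1/2<\beta<1$. Ho and Hsing approximated $\sum_{n\le N}I(X_n\le x)$ by finitely many terms of a series $\sum_r(-1)^rF^{(r)}(x)Y_{N,r}$. We ask whether the whole series converges. We find an explicit constant $\varrho$ such that
$$\limsup_{r\to\infty}\ \sup_x|F^{(r)}(x)Y_{N,r}|^{1/r}\le\varrho\quad\text{a.s.},$$
with equality for all but at most one $\beta$ for each innovation law. For every symmetric law, discrete laws included,
$$\varrho<\Gamma(1/\beta)^\beta<1,$$
and this bound is best possible. For each $\beta\ge3/5$, uniform convergence fails for some asymmetric law. For symmetric laws satisfying the conditions of Ho and Hsing we bound the error of the summed series by an explicit power of $N$, and show that the error can exceed $N$. For a class of laws containing the normal, Laplace and logistic, the error divided by $\sqrt N$ has a Gaussian limit for every square-summable sequence $\{a_j\}$ with infinitely many nonzero terms.

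*Key words and phrases.* Characteristic function, empirical process, entire function, long-range dependence, radius of convergence.

## 1. Introduction

Let $\varepsilon,\varepsilon_i$, $i\in\mathbb Z$, be iid with distribution $G$, mean 0 and variance 1. Except in Section 4, the coefficients $a_j$ are positive for large $j$ and regularly varying with index $-\beta$, where $\beta\in(1/2,1)$. Let $F$ be the distribution function of
$$X_n=\sum_{j\ge1}a_j\varepsilon_{n-j}.\tag{1.1}$$
Put $U_{n,0}=1$ and
$$U_{n,r}=\sum_{1\le j_1<\dots<j_r}\ \prod_{s=1}^ra_{j_s}\varepsilon_{n-j_s},\qquad Y_{N,r}=\sum_{n=1}^NU_{n,r}.$$
Our subject is the infinite series
$$\sum_{r=0}^\infty(-1)^rF^{(r)}(x)Y_{N,r}.\tag{1.2}$$
Section 2 gives its rate of convergence or divergence, with remarks and an informal explanation. Section 3 compares its sum with the empirical process, and Section 4 treats general square-summable coefficients. Examples are in Section 5 and proofs are in Section 6.

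For Gaussian sequences, Dehling and Taqqu (1989) expand the empirical process in Hermite polynomials, and completeness of those polynomials makes the expansion converge. For non-Gaussian moving averages, Surgailis (1983) and Avram and Taqqu (1987) work with Appell polynomials, which handle polynomials and certain entire functions of $X_n$. Ho and Hsing (1996) reached indicators by showing that
$$S_{N,p}(x)=\sum_{n=1}^NI(X_n\le x)-\sum_{r=0}^p(-1)^rF^{(r)}(x)Y_{N,r}$$
is of smaller order than $Y_{N,p}$ when $p<(2\beta-1)^{-1}$ and $G$ is sufficiently regular.

Their method has been developed by Ho and Hsing (1997), Koul and Surgailis (1997), Giraitis and Surgailis (1999) and Surgailis (2000), and recently for extremes by Scheffel, Oesting and Stupfler (2026). The closest result to ours is that of Wu (2003). Under moment and smoothness conditions, he proves that $N^{-1/2}S_{N,p}$ has a Gaussian limit when $(p+1)(2\beta-1)>1$. All these papers keep $p$ fixed while $N$ grows.

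Ho and Hsing liken their expansion to a Taylor expansion of an indicator. One may therefore ask whether this Taylor series converges and, if so, what its sum has to do with the empirical process. We have not found either question in the literature. Orthogonality does not settle them, since (1.2) is not the expansion of an indicator in a complete system: its sum, when it exists, is continuous in $x$.

It turns out that the growth of $F^{(r)}$ and the decay of $Y_{N,r}$ cancel up to a geometric factor, which we compute. For symmetric innovations this factor is always below 1. The reason is an inequality for characteristic functions, together with the fact that $\Gamma(1/\beta)<1$ precisely on the long-memory range $1/2<\beta<1$. A second constant governs the accuracy of the sum. In favorable cases the full series gives a $\sqrt N$ approximation even where no finite truncation gains any power of $N$ in mean square.

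## 2. Main results

Write $\|\cdot\|$ for the supremum norm on $\mathbb R$, and let $\psi$ be the characteristic function of $G$. Set
$$\alpha=1/\beta,\qquad\mu(du)=\alpha u^{-1-\alpha}\,du\ \text{ on }(0,\infty),\qquad m_\pm=E(\varepsilon^\pm)^\alpha,$$
and define
$$D=-\int\log|\psi|\,d\mu\in(0,\infty],\qquad T=\frac{\pi\,|m_++m_-e^{i\pi\alpha}|}{|\sin\pi\alpha|},\qquad\varrho=\Big(\frac TD\Big)^\beta.$$
For lower bounds we use the following condition.

**(A)** Either $D=\infty$, or $\int_1^\infty\big|\log|\psi(u)|\big|\,u^{-1-\alpha'}du<\infty$ for some $\alpha'<\alpha$.

The exponents $\alpha'$ for which this integral is finite form a half-line. Hence, for a given $G$, condition (A) fails for at most one value of $\beta$.

**Theorem 2.1.** *The function $F$ is infinitely differentiable and, for every $N\ge1$,*
$$\limsup_{r\to\infty}\|F^{(r)}Y_{N,r}\|^{1/r}\le\varrho\quad a.s.,$$
*with equality under* (A). *Thus* (1.2) *converges absolutely and uniformly, almost surely, if $\varrho<1$. If $\varrho>1$ and* (A) *holds, its terms are almost surely unbounded in the supremum norm.*

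**Theorem 2.2.** *If $G$ is symmetric, then*
$$\varrho<\Gamma(1/\beta)^\beta<1,$$
*so* (1.2) *converges absolutely and uniformly, almost surely. For each $\beta$, the supremum of $\varrho$ over symmetric laws satisfying* (A) *is $\Gamma(1/\beta)^\beta$. For each $\beta\ge3/5$, some asymmetric two-point law satisfies* (A) *and has $\varrho>1$.*

The first assertion rests on the following inequality.

**Proposition 2.3.** *If $\psi$ is the characteristic function of a nondegenerate symmetric law with finite variance and $1<\alpha<2$, then*
$$\int_0^\infty\frac{-\log|\psi(u)|}{u^{1+\alpha}}\,du>\int_0^\infty\frac{1-\psi(u)}{u^{1+\alpha}}\,du.$$

**Remark 2.1.** The rate $\varrho$ depends neither on $N$ nor on the slowly varying part of $a_j$. No smoothness of $G$ is assumed. That infinite convolutions of discrete laws can be very smooth is classical; see Wintner (1934).

**Remark 2.2.** The integrands in Proposition 2.3 are not ordered pointwise. Where $\psi=-1$, the left one vanishes and the right one is positive. The proof uses the analytic continuation of $Ee^{iu|\varepsilon|}$.

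**Remark 2.3.** We do not decide the case $\varrho=1$, nor divergence at a fixed $x$, nor the exact set of $\beta$ for which some asymmetric law has $\varrho>1$.

Before going on, we indicate informally where the constants come from. Take $a_j=j^{-\beta}$. The characteristic function $\prod_j\psi(a_jt)$ of $F$ has modulus roughly $\exp(-D|t|^\alpha)$, so $\|F^{(r)}\|$ is roughly $(r/e\alpha D)^{\beta r}$. The $U_{n,r}$ are the Taylor coefficients of $\prod_j(1+za_j\varepsilon_{n-j})$. This entire function has order $\alpha$ and type $T$, so its coefficients are roughly $(e\alpha T/r)^{\beta r}$. The powers of $r$ cancel in the product and leave $\varrho^r$.

The gamma function enters through the standard integrals
$$c_\alpha:=\int(1-\cos u)\,d\mu=\frac{\pi}{2\Gamma(\alpha)\sin(\pi\alpha/2)},\qquad\frac12\int\log(1+u^2)\,d\mu=\Gamma(\alpha)c_\alpha.\tag{2.1}$$
For symmetric $G$ they give the exact identities
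$$T=\frac{\pi E|\varepsilon|^\alpha}{2\sin(\pi\alpha/2)}=\frac12\int E\log(1+u^2\varepsilon^2)\,d\mu=\Gamma(\alpha)\int(1-\psi)\,d\mu.\tag{2.2}$$

## 3. The error of the summed series

In this section $G$ is symmetric, so $S_{N,\infty}$ is well defined. Let $p_\beta$ be the largest integer less than $(2\beta-1)^{-1}$. The conditions of Ho and Hsing (1996) at this order are the following.

**(H)** $E\varepsilon^4<\infty$, and $G$ has $p_\beta+3$ bounded, continuous and integrable derivatives.

Under (H), their Theorem 2.2 gives
$$\|S_{N,p_\beta}\|=o(N^{1/2+\delta})\quad\text{a.s. for every }\delta>0.\tag{3.1}$$
To describe the effect of the remaining terms, put
$$T_\kappa=\frac1\kappa\int\log E(1+u^2\varepsilon^2)^{\kappa/2}\,d\mu,\qquad0<\kappa\le2.$$
This function of $\kappa$ is finite, continuous and nondecreasing. By (2.2) it tends to $T$ as $\kappa\downarrow0$, and $T<D$ by Theorem 2.2. Hence
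$$q=\sup\{\kappa\in(0,2]:T_\kappa<D\}$$
is positive.

**Theorem 3.1.** *Let $G$ be symmetric.*

(i) *For every $\lambda>1/q$,*
$$\sum_{r>p_\beta}\|F^{(r)}Y_{N,r}\|=o(N^\lambda)\quad a.s.$$
*In particular, $\|S_{N,\infty}\|=o(N^\lambda)$ a.s. under* (H).

(ii) *If $q<2$ and* (A) *holds, then for every $\lambda<1/q$,*
$$N^{-\lambda}\max_{M\le N}\|S_{M,\infty}\|\to\infty\quad a.s.$$

Thus the exponent $1/q$ is exact under (A) and (H) when $q<2$. Example 5.2 gives, for every $\beta$, a law satisfying both conditions with $q<1$. For such a law the series converges for each $N$, and each fixed partial sum divided by $N$ converges to $F$. Nevertheless the full sum divided by $N$ is almost surely unbounded.

## 4. Square-summable coefficients

We now require only that $\sum a_j^2<\infty$ and that infinitely many $a_j$ be nonzero. Symmetry is not assumed. Define
$$v(u)=(1+u^2)|\psi(u)|^2.$$

**Theorem 4.1.** *Assume that $E\varepsilon^4<\infty$ and $\psi(u)=O(u^{-2})$ as $|u|\to\infty$, and that one of the following holds:*

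(a) *$a_j$ is regularly varying with index $-\beta$, $1/2\le\beta<1$, and $\int\log v\,d\mu<0$;*

(b) *$v(u)\le1$ for all $u$.*

*Then* (1.2) *converges absolutely and uniformly, almost surely, and $\sup_{N,x}N^{-1}ES_{N,\infty}(x)^2<\infty$. Moreover, $N^{-1/2}S_{N,\infty}$ converges weakly, in the supremum norm, to a nondegenerate centered Gaussian process with continuous paths.*

For $\beta>1/2$, the inequality in (a) says that $T_2<D$, where $T_2=\Gamma(\alpha)c_\alpha$. In that range a Gaussian remainder is already available at a finite order from Wu (2003). The full series is needed at $\beta=1/2$, and case (b) places no further restriction on the coefficients.

**Corollary 4.2.** *Under the conditions of Theorem* 4.1, *suppose that $a_j$ is regularly varying with index $-1/2$. For every finite $p$ and every $x$ with $F^{(p+1)}(x)\ne0$,*
$$ES_{N,p}(x)^2=N^{2-o(1)},\qquad\text{whereas}\qquad ES_{N,\infty}(x)^2=O(N).$$

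## 5. Examples

Rescaling $\varepsilon$ multiplies $D$, $T$ and $T_\kappa$ by a common factor. We may therefore ignore the normalization of the variance when computing $\varrho$ and $q$.

**Example 5.1 (Classical laws).** For normal innovations, $D=\infty$ and $\varrho=0$. For Laplace innovations, (2.1) gives $\varrho^\alpha=\Gamma(\alpha+1)/2$. For random signs, the product formula for the cosine and (6.4) below give
$$\varrho^{-\alpha}=2|\cos(\pi\alpha/2)|\,(2^\alpha-1)\pi^{-\alpha}\zeta(\alpha).$$
In all three cases $q=2$.

Condition (b) of Theorem 4.1 holds for the normal law. It also holds whenever $\psi(u)=\prod_k(1+c_ku^2)^{-1}$ with $c_k\ge0$ and $\sum c_k=1/2$, which covers the Laplace and logistic laws. For the standardized gamma law of shape $k$, $D=k^{1-\alpha/2}T_2$. The exponential law thus lies on the boundary $D=T_2$ for every $\beta\in(1/2,1)$.

**Example 5.2 (Sparse signs).** Let $\varepsilon=\pm1$ with probability $\eta/2$ each, and $\varepsilon=0$ otherwise, where $\eta<1/2$. Then $\psi=1-\eta(1-\cos u)$, and (A) holds. As $\eta\to0$,
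$$D\sim\eta c_\alpha,\qquad T=\eta\Gamma(\alpha)c_\alpha,\qquad T_1\sim\eta\int(\sqrt{1+u^2}-1)\,d\mu.$$
Hence $\varrho\to\Gamma(\alpha)^\beta$, and a beta integral gives
$$\frac{T_1}D\to\frac{2^{\alpha-1}}\pi\,\Gamma\Big(\frac{\alpha-1}2\Big)\Gamma\Big(\frac{\alpha+1}2\Big).$$
The logarithm of this limit is convex in $\alpha$. At $\alpha=2$ it vanishes and has derivative $1-\gamma-\log2<0$, where $\gamma$ is Euler's constant. The limit therefore exceeds 1 on $(1,2)$, and $q<1$ for small $\eta$.

Now add to $\varepsilon$ an independent term $\delta(L_1+\dots+L_k)$, with the $L_i$ iid Laplace. For large fixed $k$, both (A) and (H) hold. The constant $D$ changes by $O(\delta^\alpha)$, and $T_1$ is lower semicontinuous at $\delta=0$ by Fatou's lemma. So $q<1$ persists for small $\delta$.

**Example 5.3 (A biased coin).** Let $\varepsilon+\eta$ be Bernoulli with mean $\eta<1/2$. Then $|\psi|^2=1-2\eta(1-\eta)(1-\cos u)$, and (A) holds. As $\eta\to0$, we have $D\sim\eta c_\alpha$, $m_+\sim\eta$ and $m_-=O(\eta^\alpha)$. Thus
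$$\varrho^\alpha\to\Gamma(\alpha)/|\cos(\pi\alpha/2)|.$$
If $\beta\ge3/5$, then $|\cos(\pi\alpha/2)|\le\sqrt3/2<0.88<\Gamma(\alpha)$, so $\varrho>1$ for small $\eta$.

## 6. Proofs

The letter $C$ denotes constants that need not be the same at each occurrence, and $\|\cdot\|_\kappa$ is the $L^\kappa(P)$ norm. Let
$$\phi(t)=\prod_j\psi(a_jt),\qquad\nu(t)=\#\{j:t|a_j|\ge1\}.$$
Under regular variation of $a_j$, the function $\nu$ is regularly varying with index $\alpha$, and
$$\nu(y/a_r)/r\to y^\alpha\quad\text{locally uniformly in }y\ge0.\tag{6.1}$$
For these facts and for Potter's bounds, see Bingham, Goldie and Teugels (1987), Section 1.5. We begin with five lemmas. The first is valid for every $\alpha>0$.

**Lemma 6.1.** *Let $b_j\ge0$ tend to 0, and suppose that $n(t):=\#\{j:tb_j\ge1\}\sim c\,\nu(t)$ with $c>0$. Let $k$ be continuous on $[0,\infty)$, with $|k(u)|\le C\min(u^{\alpha_1},u^{\alpha_2})$ for some $0<\alpha_1<\alpha<\alpha_2$. Then*
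$$\frac1{\nu(t)}\sum_jk(tb_j)\to c\int k\,d\mu\qquad(t\to\infty).$$
*The convergence is uniform over equicontinuous families of functions satisfying the same bound.*

*Proof.* The measure $\nu(t)^{-1}\sum_j\delta_{tb_j}$ gives $[u,\infty)$ the mass $n(t/u)/\nu(t)\to cu^{-\alpha}$. It therefore converges vaguely on $(0,\infty)$ to $c\mu$. Since $n$ vanishes near 0, Potter's bounds give, for any small $\eta>0$,
$$n(t/u)/\nu(t)\le C\max(u^{-\alpha-\eta},u^{-\alpha+\eta})$$
for all $u>0$ and all large $t$. Summing over dyadic intervals shows that the contributions of $u<\delta$ and $u>1/\delta$ tend to 0 with $\delta$, uniformly in large $t$. □

**Lemma 6.2.** (a) *For each $D'<D$,*
$$|\phi(t)|+|\phi'(t)|\le C(1+t^2)^{-1}e^{-D'\nu(|t|)}.$$
(b) *If* (A) *holds and $D<\infty$, there are points $t^*\sim t$ such that $\log|\phi(t^*)|\ge-(D+o(1))\nu(t)$ as $t\to\infty$.*

*Proof.* (a) By monotone convergence there is a continuous $k$, compactly supported in $(0,\infty)$, with $0\le k\le-\log|\psi|$ and $\int k\,d\mu>D'$. The product $\prod_j|\psi(a_jt)|$, with or without any one factor, is at most $\exp\{\max k-\sum_jk(|a_jt|)\}$. Since $|\psi'(u)|\le|u|$, we also have
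$$|\phi'(t)|\le|t|\sum_ja_j^2\prod_{i\ne j}|\psi(a_it)|.$$
Apply Lemma 6.1. Powers of $t$ are absorbed because $\log t=o(\nu(t))$.

(b) Fix $\delta>0$ and put $k(u)=-\delta^{-1}\int_0^\delta\log|\psi(ue^w)|\,dw$. This function is continuous, is $O(u^2)$ at 0, and is $O(u^{\alpha'})$ at infinity by (A). Also $\int k\,d\mu\le e^{\alpha\delta}D$. By Lemma 6.1, the average of $-\log|\phi(te^w)|$ over $w\in[0,\delta]$ is at most $(e^{\alpha\delta}D+o(1))\nu(t)$. Some $w$ gives a value no larger than the average. Now let $\delta\to0$ slowly with $t$. □

Integrals of this kind, with the Laplace transform in place of $\psi$, occur in the tail asymptotics of Iksanov and Wachtel (2023).

For a function $H$ on $\mathbb R$, write
$$\hat H(t)=\int e^{itx}H(x)\,dx,\qquad[H]=\|H\|+\Big(\int x^2H(x)^2dx\Big)^{1/2}.$$
The Cauchy–Schwarz inequality gives $\int|H|\le2L\|H\|+(2/L)^{1/2}[H]$ for every $L>0$. Taking $L=([H]/\|H\|)^{2/3}$, we obtain
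$$\|\hat H\|\le\int|H|\le4\|H\|^{1/3}[H]^{2/3}.\tag{6.2}$$

**Lemma 6.3.** *The function $F$ is infinitely differentiable, and*
$$\limsup_{r\to\infty}a_r[F^{(r)}]^{1/r}\le(e\alpha D)^{-\beta}.$$
*Under* (A), *$a_r\|F^{(r)}\|^{1/r}\to(e\alpha D)^{-\beta}$.*

*Proof.* By Lemma 6.2(a), $F^{(r)}$ exists and has Fourier transform $(-it)^{r-1}\phi(t)$ for $r\ge1$. Fourier inversion and Plancherel's theorem give, for $0<D'<D$,
$$[F^{(r)}]\le Cr\Big(1+\sup_{t\ge0}t^re^{-D'\nu(t)}\Big).$$
Substitute $t=y/a_r$. We have (6.1), and Potter's bounds give $\nu(y/a_r)/r\ge y/C$ for $y\ge1$ and large $r$. Hence
$$a_r\Big(\sup_tt^re^{-D'\nu(t)}\Big)^{1/r}\to\sup_yye^{-D'y^\alpha}=(e\alpha D')^{-\beta}.$$
This proves the upper bound, and also the second assertion when $D=\infty$.

If $D<\infty$, apply Lemma 6.2(b) at $t=(\alpha D)^{-\beta}/a_r$. It gives
$$\liminf_ra_r\|\widehat{F^{(r)}}\|^{1/r}\ge(e\alpha D)^{-\beta}.$$
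By (6.2) and the upper bound, the same lower bound holds with $\|F^{(r)}\|$ in place of $\|\widehat{F^{(r)}}\|$. □

Almost surely, $\sum_ja_j\varepsilon_{n-j}$ and $\sum_ja_j^2\varepsilon_{n-j}^2$ both converge. Therefore
$$P_n(z):=\prod_j(1+za_j\varepsilon_{n-j})=e^{zX_n}\prod_j(1+za_j\varepsilon_{n-j})e^{-za_j\varepsilon_{n-j}}$$
converges locally uniformly in $z\in\mathbb C$. The coefficients of the partial products converge in $L^2$ to the $U_{n,r}$, so $P_n(z)=\sum_rU_{n,r}z^r$.

For an entire function $g=\sum g_rz^r$, define its type by
$$\tau(g)=\limsup_{t\to\infty}\frac1{\nu(t)}\log\max_{|z|=t}|g(z)|.$$
We use the classical formula for the type with respect to a proximate order [Levin (1964), Chapter I, Theorem 2′]. In our notation it says that, if $0<\tau(g)<\infty$, then
$$\limsup_{r\to\infty}a_r^{-1}|g_r|^{1/r}=(e\alpha\tau(g))^\beta.\tag{6.3}$$
The next lemma is a random version of Valiron's asymptotics for products with real zeros, treated in the same book.

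**Lemma 6.4.** *For each $n$, $\tau(P_n)=T$ a.s.*

*Proof.* Put $b_j=a_j\varepsilon_{n-j}$ and $n_\pm(t)=\#\{j:tb_j^\pm\ge1\}$. These counts are sums of independent indicators. Potter's bounds and dominated convergence give
$$En_\pm(t)=E\nu(t\varepsilon^\pm)+O(1)\sim m_\pm\nu(t).$$
Apply Chebyshev's inequality and the Borel–Cantelli lemma along geometric sequences, and then use monotonicity. This yields $n_\pm(t)\sim m_\pm\nu(t)$ a.s.

For $0\le\theta\le\pi$, let $k_\theta(u)=\log|1+ue^{i\theta}|-u\cos\theta$. Then
$$\log|P_n(te^{i\theta})|=tX_n\cos\theta+\sum_jk_\theta(tb_j^+)+\sum_jk_{\pi-\theta}(tb_j^-).$$
Integration by parts gives $\int\{\log(1+u)-u\}\,d\mu=\pi/\sin\pi\alpha$. Rotating the ray of integration, and using dominated convergence at $\theta=\pi$, we get
$$\int k_\theta\,d\mu=\frac{\pi\cos\alpha\theta}{\sin\pi\alpha}.\tag{6.4}$$
Since $t=o(\nu(t))$, Lemma 6.1 shows that, for $0<\theta<\pi$,
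$$\frac{\log|P_n(te^{i\theta})|}{\nu(t)}\to h(\theta):=\frac{\pi}{|\sin\pi\alpha|}\operatorname{Re}\big\{e^{-i\alpha\theta}(m_+e^{i\pi}+m_-e^{i(\alpha-1)\pi})\big\}.$$
The number in parentheses has argument in $[(\alpha-1)\pi,\pi]\subset(0,\alpha\pi)$. Thus $h$ attains its maximum $T$ in $(0,\pi)$, and $\tau(P_n)\ge T$.

For the reverse inequality, replace $|1+ue^{i\theta}|$ by $\max(|1+ue^{i\theta}|,\delta)$ in $k_\theta$. Lemma 6.1 then applies uniformly in $\theta$. The replacement increases $k_\theta(u)$ by at most $\log^+(\delta/|1-u|)$, whose $\mu$-integral tends to 0 with $\delta$. The lower half-plane is covered by conjugation. □

It remains to exclude cancellation among $P_1,\dots,P_N$. This needs an argument because $G$ may have atoms.

**Lemma 6.5.** *For each $N$, $\tau(P_1+\dots+P_N)=T$ a.s.*

*Proof.* Entire functions of type less than $T$ are closed under addition and under multiplication by polynomials. Also, the type of $P_1+\dots+P_N$ is at most $T$. Let $N\ge2$, let $\mathcal A$ be the set of innovation sequences for which this type is less than $T$, and suppose that $P(\mathcal A)>0$.

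Choose a set $\mathcal A'$ depending on finitely many coordinates, with $P(\mathcal A\triangle\mathcal A')<\eta$. Infinitely many $j$ satisfy $a_j>a_i>0$ for all $i>j$. Take such indices $j_2<\dots<j_N$, so large that $\mathcal A'$ does not depend on the coordinates $k_l=1-j_l$. Let $\varepsilon'_{k_l}$ be independent copies of the $\varepsilon_{k_l}$. Form the $2^{N-1}$ sequences obtained by replacing any subset of the $\varepsilon_{k_l}$ by their copies.

Put $c=P(\varepsilon_0\ne\varepsilon_1)>0$. With probability at least
$$(P(\mathcal A)-\eta)c^{N-1}-2^{N-1}\eta,$$
all these sequences belong to $\mathcal A$, and $\varepsilon_{k_l}\ne\varepsilon'_{k_l}$ for every $l$. This probability is positive for small $\eta$.

Let $P_n^\circ$ be $P_n$ with the factors containing the $\varepsilon_{k_l}$ removed, and put
$$Q(z;w)=\sum_{n=1}^NP_n^\circ(z)\prod_{l=2}^N(1+za_{j_l+n-1}w_l).$$
On the event just described, $Q(\cdot\,;w)$ has type less than $T$ for every $w\in\prod_l\{\varepsilon_{k_l},\varepsilon'_{k_l}\}$. Since $Q$ is affine in each $w_l$, all its coefficients as a polynomial in $w$ have type less than $T$.

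Substitute $w_l=-1/(za_{j_l+l-1})$ and multiply by $z^{N-1}$. The terms $n=2,\dots,N$ vanish. We conclude that
$$z^{N-1}P_1^\circ(z)\prod_{l=2}^N\Big(1-\frac{a_{j_l}}{a_{j_l+l-1}}\Big)$$
has type less than $T$. The last product is nonzero, so $\tau(P_1)<T$ with positive probability. This contradicts Lemma 6.4. □

**Proof of Theorem 2.1.** Since $\sum_rY_{N,r}z^r=P_1(z)+\dots+P_N(z)$, Lemma 6.5 and (6.3) give
$$\limsup_ra_r^{-1}|Y_{N,r}|^{1/r}=(e\alpha T)^\beta\quad\text{a.s.}$$
Multiply this by the estimates of Lemma 6.3. Under (A) the second factor has a limit, which gives equality. □

**Proof of Proposition 2.3.** Let $g(z)=Ee^{iz|\varepsilon|}$ for $\operatorname{Im}z\ge0$. This function is continuous, is analytic in the open half-plane, and satisfies $|g|\le1$ and $|1-g(z)|\le|z|E|\varepsilon|$. By symmetry, $\psi=\operatorname{Re}g$ on the real line.

For $0<s<1$ and $|w|\le1$,
$$|1+sw^2|^2-(1+s)^2(\operatorname{Re}w)^2=(1-s|w|^2)^2-(1-s)^2(\operatorname{Re}w)^2\ge0.$$
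Define
$$\ell_s(w)=\log\frac{1+sw^2}{1+s}+\frac{2s}{1+s}(1-w).$$
The preceding inequality gives, for real $u$,
$$-\log|\psi(u)|\ge\frac{2s}{1+s}(1-\psi(u))-\operatorname{Re}\ell_s(g(u)).\tag{6.5}$$

The function $\ell_s$ is analytic near the closed unit disc, and $\ell_s(1)=\ell_s'(1)=0$. Hence $|\ell_s(g(z))|\le C_s\min(1,|z|^2)$. Cauchy's theorem in the first quadrant now yields
$$\int\ell_s(g(u))\,\mu(du)=e^{-i\pi\alpha/2}\int\ell_s(g(iy))\,\mu(dy).$$
Here $g(iy)=Ee^{-y|\varepsilon|}\in(0,1)$, and $\cos(\pi\alpha/2)<0$. On $[0,1]$ we have $|\ell_s(w)|\le C(1-w)^2$ uniformly in $s$. We may therefore integrate (6.5) and let $s\uparrow1$, obtaining
$$D\ge\int(1-\psi)\,d\mu+|\cos(\pi\alpha/2)|\int\ell_1(g(iy))\,\mu(dy).$$
Finally, $\ell_1(1)=0$ and $\ell_1'(w)=-(1-w)^2/(1+w^2)$. So $\ell_1>0$ on $(0,1)$, and the last integral is positive. □

**Proof of Theorem 2.2.** Proposition 2.3 and (2.2) give $T/D<\Gamma(\alpha)$. Since $\Gamma$ is strictly convex and $\Gamma(1)=\Gamma(2)=1$, we have $\Gamma(\alpha)<1$. The remaining assertions were verified in Examples 5.2 and 5.3. □

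For Theorem 3.1 we need a bound that is uniform in $N$. Let $\mathcal F_k=\sigma(\varepsilon_i:i\le k)$.

**Lemma 6.6.** *If $G$ is symmetric and $0<\kappa\le2$, then*
$$\limsup_{r\to\infty}\ a_r^{-1}\sup_N\Big(\frac1NE\max_{M\le N}|Y_{M,r}|^\kappa\Big)^{1/(\kappa r)}\le(e\alpha T_\kappa)^\beta.$$

*Proof.* For complex $w$, concavity gives
$$\tfrac12(|1+w|^\kappa+|1-w|^\kappa)\le(1+|w|^2)^{\kappa/2}.$$
By symmetry, Fatou's lemma and Lemma 6.1,
$$\sup_{|z|\le t}E|P_1(z)|^\kappa\le\prod_jE(1+t^2a_j^2\varepsilon^2)^{\kappa/2}=e^{(\kappa T_\kappa+o(1))\nu(t)}.\tag{6.6}$$
Since $|P_1|^\kappa$ is subharmonic, its maximum on $|z|=t$ is at most $\pi^{-1}$ times its integral over $|z|\le t+1$. So $E\max_{|z|=t}|P_1(z)|^\kappa$ also satisfies the final bound in (6.6). Cauchy's estimate at $t=(\alpha T_\kappa)^{-\beta}/a_r$ gives
$$\limsup_ra_r^{-1}\|U_{1,r}\|_\kappa^{1/r}\le(e\alpha T_\kappa)^\beta.\tag{6.7}$$
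For $\kappa\le1$, the lemma follows from the subadditivity of $x^\kappa$.

For $\kappa>1$, write $U_{n,r}=\sum_j\zeta_{n,j}$, where
$$\zeta_{n,j}=E(U_{n,r}\mid\mathcal F_{n-j})-E(U_{n,r}\mid\mathcal F_{n-j-1})$$
collects the terms with $j_1=j$. For fixed $j$, these are martingale differences in $n$. The inequalities of Doob and of von Bahr and Esseen (1965) give
$$\Big\|\max_{M\le N}|Y_{M,r}|\Big\|_\kappa\le CN^{1/\kappa}\sum_j\|\zeta_{1,j}\|_\kappa.$$
Fix $0<c<\beta-1/2$. For $j\le r^{2/c}$, use $\|\zeta_{1,j}\|_\kappa\le2\|U_{1,r}\|_\kappa$. For larger $j$ and large $r$, use
$$\|\zeta_{1,j}\|_\kappa\le|a_j|\Big(\sum_{i>j}a_i^2\Big)^{(r-1)/2}\le j^{-c(r-1)}.$$
These latter terms sum to at most $Cr^{-(r-1)}$, whose $r$th root is $o(a_r)$. The lemma follows from (6.7). □

**Proof of Theorem 3.1.** (i) Choose $\kappa<q$ with $\lambda>1/\kappa$. Since $T_\kappa<D$, Lemmas 6.3 and 6.6 provide $\theta<1$ and $r_0$ such that
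$$[F^{(r)}]\,\Big\|\max_{M\le N}|Y_{M,r}|\Big\|_\kappa\le N^{1/\kappa}\theta^r\qquad(r\ge r_0,\ N\ge1).\tag{6.8}$$
Hence $\sum_{r\ge r_0}\|F^{(r)}\|\max_{M\le N}|Y_{M,r}|$ has $\kappa$th moment at most $CN$. By the Borel–Cantelli lemma along powers of 2, this sum is $o(N^\lambda)$ a.s.

For each of the finitely many remaining $r>p_\beta$, we have $r(2\beta-1)\ge1$. Therefore, for every $\delta>0$,
$$|EU_{0,r}U_{n,r}|\le\Big(\sum_j|a_ja_{j+n}|\Big)^r=O(n^{-1+\delta}).$$
Stationarity and dyadic decomposition give $E\max_{M\le N}Y_{M,r}^2=O(N^{1+2\delta})$. Since $\lambda>1/2$, these terms are also $o(N^\lambda)$ a.s. The assertion about $S_{N,\infty}$ now follows from (3.1).

(ii) Put $H_n=\sum_{r\ge1}(-1)^rF^{(r)}U_{n,r}$. By (6.8) with $N=1$, $E[H_1]^\kappa<\infty$ for all $\kappa<q$. Consequently,
$$\max_{n\le N}[H_n]\le N^{1/q+o(1)}\quad\text{a.s.}\tag{6.9}$$
The series for $H_n$ converges in the norm $[\,\cdot\,]$, hence in $L^1(dx)$, and
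$$\hat H_n(t)=\frac{\phi(t)(P_n(it)-1)}{-it}.$$

Let $\Lambda(\kappa)=\kappa T_\kappa$. It is an integral of differentiable convex functions, so it is convex and differentiable on $(0,2)$. As $q<2$, we have $D<\infty$ and $\Lambda(q)=qD$, while $\Lambda(\kappa)<\kappa D$ for $\kappa<q$. It follows that $\xi:=\Lambda'(q)>D$.

Fix a small $\delta>0$. By Lemma 6.2(b), we can choose $t=t_N$ so that
$$q(\xi-D)\nu(t)\sim(1-2\delta)\log N,\qquad\log|\phi(t)|\ge-(D+o(1))\nu(t).$$
In particular, $t=O(\log N)$. With $J=\lfloor N^\delta\rfloor$, set
$$Z_n=\frac12\sum_{j\le J}\log(1+t^2a_j^2\varepsilon_{n-j}^2)\le\log|P_n(it)|.$$
Because $t^2\sum_{j>J}a_j^2\to0$, Lemma 6.1 gives $\nu(t)^{-1}\log Ee^{\kappa Z_n}\to\Lambda(\kappa)$ for $0<\kappa<2$.

We now use Cramér's change of measure. Under the law with density proportional to $e^{qZ_n}$, Chernoff's bound and the differentiability of $\Lambda$ show that $Z_n/\nu(t)\to\xi$ in probability. Undoing the change of measure, we obtain, for some $\eta_N\to0$,
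$$P\{Z_n\ge(\xi-\eta_N)\nu(t)\}\ge e^{-(q\xi-\Lambda(q)+o(1))\nu(t)}=N^{-1+2\delta-o(1)}.$$

The variables $Z_J,Z_{2J},\dots$ are independent, and about $N^{1-\delta}$ of them have index at most $N$. The probability that none of these reaches the stated level is at most $\exp(-N^{\delta-o(1)})$, which is summable. Thus, almost surely,
$$\max_{n\le N}|\hat H_n(t)|\ge e^{(\xi-D-o(1))\nu(t)}=N^{(1-2\delta)/q-o(1)}.$$
By (6.2) and (6.9),
$$\max_{n\le N}\|H_n\|\ge N^{(1-6\delta)/q-o(1)}.$$
Finally, $\|H_n\|\le\|S_{n,\infty}\|+\|S_{n-1,\infty}\|+1$, and $\delta$ is arbitrary. □

We turn to Theorem 4.1. Let $\xi$ be a square-integrable function of $(\varepsilon_{-j})_{j\ge1}$, and let $\xi_n$ be the same function of $(\varepsilon_{n-j})_{j\ge1}$. Let $E_k$ denote integration over $\varepsilon_{-k}$ alone, and put $\Delta_k=1-E_k$. Define
$$\mathcal E(\xi)=\sum_k\|\Delta_k\xi\|_2^2,\qquad\|\xi\|_*=\sup_NN^{-1/2}\|\xi_1+\dots+\xi_N\|_2,$$
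and $\xi^{[M]}=E(\xi\mid\varepsilon_{-1},\dots,\varepsilon_{-M})$. The following is a discrete analogue of the usual $L^2$ bound for Skorohod integrals [Nualart (2006), Section 1.3].

**Lemma 6.7.** *Suppose that $E_k\xi=0$ for some $k$ and that $\mathcal E(\xi)<\infty$. Then both $\|\xi\|_*$ and $\|\xi-\xi^{[M]}\|_*$ are at most $\mathcal E(\xi)^{1/2}$, and the latter tends to 0 as $M\to\infty$.*

*Proof.* We have $\xi_0=\Delta_k\xi_0$ and $\xi_n=\Delta_{k-n}\xi_n$. The $\Delta_j$ are commuting orthogonal projections, so
$$|E\xi_0\bar\xi_n|=\big|E\,\Delta_{k-n}\xi_0\,\overline{\Delta_k\xi_n}\big|\le\|\Delta_{k-n}\xi\|_2\,\|\Delta_{k+n}\xi\|_2.$$
Summing over $n\in\mathbb Z$ gives $\|\xi\|_*^2\le\mathcal E(\xi)$. The same bound applies to $\xi-\xi^{[M]}$. Moreover, $\mathcal E(\xi-\xi^{[M]})$ is at most $\mathcal E(\xi)$ and tends to 0 by dominated convergence. □

**Proof of Theorem 4.1.** After shifting the indices, we may assume that $a_1\ne0$.

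*Step 1: Convergence of the series.* Let $V(t)=\prod_jv(a_jt)$. The fourth moment gives $\log v(u)=O(u^4)$ at 0. Under (a), apply Lemma 6.1 to $\max(\log v,-M)$ with $M$ large. This gives $V(t)\le Ce^{-c\nu(|t|)}$ for some $c>0$. Under (b), every factor of $V$ is at most 1, and infinitely many are $O(t^{-2})$. In both cases $V$ decays faster than any power of $|t|$.

Put $s_r=\|U_{0,r}\|_2>0$. Then $\sum_rs_r^2t^{2r}=\prod_j(1+a_j^2t^2)$. Differentiating twice gives
$$|\phi(t)|^2\sum_rr^2s_r^2t^{2r}\le C(t^2+t^4)V(t).$$
By the Cauchy–Schwarz inequality,
$$\sum_{r\ge1}s_r\int|t|^{r-1}|\phi(t)|\,dt\le C\int(1+|t|)V(t)^{1/2}dt<\infty.$$
Hence $F$ is smooth and $\sum_r\|F^{(r)}\||U_{n,r}|$ has a finite second moment. The series may also be summed under the Fourier integral.

*Step 2: A decomposition.* Let $F_j$ and $\phi_j$ be the distribution function and characteristic function of $\sum_{i\le j}a_i\varepsilon_{-i}$. Put $\tilde X_{n,j}=\sum_{i>j}a_i\varepsilon_{n-i}$. Choose $m$ so that four of $a_1,\dots,a_m$ are nonzero. Then $|\phi_m(t)|\le C(1+|t|)^{-8}$.

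As in Ho and Hsing (1996) and Wu (2003), we separate finitely many martingales from a smooth part:
$$N^{-1/2}S_{N,\infty}(x)=Z_N(x)+N^{-1/2}\sum_{n=1}^N\Theta_n(x),$$
where
$$Z_N(x)=N^{-1/2}\sum_{n=1}^N\{I(X_n\le x)-F_m(x-\tilde X_{n,m})\}.$$
By Step 1 and Fourier inversion,
$$\Theta(x)=\frac1{2\pi}\int e^{-itx}\frac{W(t)}{-it}\,dt,\qquad W(t)=\phi_m(t)\prod_{j>m}A_j-\prod_{j\ge1}B_j,$$
with $A_j=e^{ita_j\varepsilon_{-j}}$ and $B_j=\psi(a_jt)(1+ita_j\varepsilon_{-j})$.

*Step 3: The smooth part.* The variables $A_j$ and $B_j$ have the same mean, and each has variance at most $a_j^2t^2$. Also $E|B_j|^2=v(a_jt)$. Direct calculation gives
$$\mathcal E(W(t))^{1/2}\le C|t|\big(|\phi_m(t)|+V(t)^{1/2}\big).$$
Let
$$\mathcal S=\{1,\dots,m\}\cup\{j:|a_j|>(1+t^2)^{-1}\},$$
so that $\#\mathcal S\le C(1+t^2)^2$. Let $E_{\mathcal S}=\prod_{k\in\mathcal S}E_k$. By telescoping, $W-E_{\mathcal S}W$ is a sum of $\#\mathcal S$ terms. Each is annihilated by some $E_k$, and each has $\mathcal E$ at most $\mathcal E(W)$.

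For $j\notin\mathcal S$ we have $\|A_j-B_j\|_2\le Ca_j^2t^2$ and $E|B_j|^2\le1+Ca_j^2$. A second telescoping gives, in $L^2$,
$$E_{\mathcal S}W=\prod_{j\in\mathcal S}\psi(a_jt)\ \sum_{k\notin\mathcal S}(A_k-B_k)\prod_{j<k,\,j\notin\mathcal S}A_j\prod_{j>k,\,j\notin\mathcal S}B_j.$$
The $k$th term is annihilated by $E_k$. Including the prefactor, its value of $\mathcal E^{1/2}$ is at most $C|\phi_m(t)|a_k^2t^2(1+|t|)$, which is summable in $k$.

Apply Lemma 6.7 to all these terms and add. With $K(t)=C|t|(1+|t|)^{-4}$, we obtain
$$\|W(t)\|_*\le K(t),\qquad\|W(t)-W(t)^{[M]}\|_*\le K(t),\tag{6.10}$$
and the second norm tends to 0 for each $t$. Therefore
$$\sup_NE\Big\|N^{-1/2}\sum_{n\le N}(\Theta_n-\Theta_n^{[M]})\Big\|\le\int\frac{\|W(t)-W(t)^{[M]}\|_*}{|t|}\,dt\to0.$$
The same integral bounds $\|\Theta(x)-\Theta(x)^{[M]}\|_*$, and $\sup_x\|\Theta(x)\|_*<\infty$.

By (6.10) and Plancherel's theorem, the $\Theta_n^{[M]}$ are centered, $M$-dependent, square-integrable elements of the Sobolev space $H^1(\mathbb R)$. This space embeds continuously in $C_0(\mathbb R)$. Splitting into iid subsequences and applying the Hilbert space central limit theorem shows that their normalized sums are tight. By the last display, $N^{-1/2}\sum_{n\le N}\Theta_n$ is also tight in $C_0(\mathbb R)$.

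*Step 4: The martingale part.* We have $Z_N(x)=N^{-1/2}\sum_{j\le m}\sum_{n\le N}d_{n,j}(x)$, where
$$d_{n,j}(x)=P(X_n\le x\mid\mathcal F_{n-j})-P(X_n\le x\mid\mathcal F_{n-j-1}).$$
These are martingale differences in $n$. Hence $EZ_N(x)^2\le m^2$, which together with Step 3 proves the second-moment bound in the theorem.

The variables $d_{n,j}(x)-d_{n,j}(x)^{[M]}$ are also orthogonal in $n$, and they tend to 0 in $L^2$ as $M\to\infty$. Thus each summand of $S_{N,\infty}(x)$ is approximated in $\|\cdot\|_*$ by $M$-dependent variables. The $M$-dependent central limit theorem then gives centered Gaussian limits for the finite-dimensional distributions of $N^{-1/2}S_{N,\infty}$.

For tightness of $Z_N$ we adapt the argument of Billingsley (1968), Section 22. Let $f=F'$ and $\omega(I)=\int_I\sqrt f$. The measure $\omega$ is finite because $F$ has finite variance. Every $F_j$ has a density bounded by a common constant, so Minkowski's inequality gives, for each interval $I$,
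$$\|P(X_n\in I\mid\mathcal F_{n-j-1})\|_2\le C\omega(I),\qquad j\ge1.\tag{6.11}$$
Also $F(I)\le C\omega(I)$. Write $Z_N(I)$ for the increment over $I$. The Rosenthal inequality for martingales [Burkholder (1973)] yields
$$EZ_N(I)^4\le C\{\omega(I)^2+\omega(I)/N\}.$$

Fix $\eta>0$ and partition the line into cells of equal $\omega$-mass between $\eta/(2N)$ and $\eta/N$. For intervals that are unions of cells, $EZ_N(I)^4\le C_\eta\omega(I)^2$. By Theorem 12.2 of Billingsley (1968), for large $N$, the probability that $|Z_N(I)|>b$ for some such interval with $\omega(I)\le\delta$ is at most $C_\eta\delta/b^4$.

Inside a cell $I$, monotonicity bounds the oscillation of $Z_N$ by $2|Z_N(I)|+2R_N(I)$, where
$$R_N(I)=N^{-1/2}\sum_{n\le N}P(X_n\in I\mid\mathcal F_{n-m-1}).$$
By (6.11),
$$P\Big\{\max_IR_N(I)>b\Big\}\le Cb^{-2}N\sum_I\omega(I)^2\le C\eta/b^2.$$
Choosing first $\eta$ and then $\delta$ small proves asymptotic equicontinuity with respect to $\omega$. Weak convergence and continuity of the limit follow.

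It remains to check nondegeneracy. Consider increments over $I=(x,x+h]$ as $h\downarrow0$. The increment of $d_{n,1}$ has variance $f(x)h+o(h)$. The increments of $d_{n,j}$, $j\ge2$, are bounded by $Ch$. By (6.10), the increment of $\Theta$ has $\|\cdot\|_*$ norm at most $h\int K$. The increment of the limit process therefore has variance $f(x)h+o(h)$, so the limit is nondegenerate. □

**Proof of Corollary 4.2.** The $Y_{N,r}$ are orthogonal in $r$, so Theorem 4.1 gives
$$\|S_{N,p}(x)\|_2\ge|F^{(p+1)}(x)|\,\|Y_{N,p+1}\|_2-C\sqrt N.$$
In $Y_{N,r}$, retain only the monomials in $\varepsilon_{-2N},\dots,\varepsilon_{-N-1}$. For large $N$, this gives
$$EY_{N,r}^2\ge\binom NrN^2\min_{N\le j\le3N}a_j^{2r}=N^{2-o(1)}.$$
The upper bound $ES_{N,p}(x)^2=O(N^2)$ follows from the triangle inequality. □
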